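# A SHORT PROOF OF THE LINEAR CONVERGENCE OF THE GENERALIZED ALTERNATING DIRECTION METHOD OF MULTIPLIERS FOR PROBLEMS WITH PIECEWISE LINEAR SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a two-block convex program with polyhedral constraints, piecewise linear subdifferentials and at least one KKT point. Peng and Zhang proved that, when the constraint matrices have full column rank, the generalized alternating direction method of multipliers (GADMM) reduces a weighted distance to the solution set by a constant factor at each iteration after the first. The factor may depend on the sequence. We give a short proof of this theorem that does not rely on the error bounds of Hoffman and Robinson or on their extensions. Near the limit of the iterates the problem reduces to two cones, Fejér monotonicity keeps the iterates at an angle from their intersection, and compactness gives the rate. The rank conditions are not needed as long as the iterates exist.

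**Key words.** generalized alternating direction method of multipliers, global linear convergence rate, piecewise linear multifunction, Fejér monotonicity

**AMS subject classifications.** 90C25, 65K10

## 1. Introduction

We study the separable convex program

$$\min\{f_1(x_1)+f_2(x_2)\ :\ A_1x_1+A_2x_2=b,\ x_1\in\mathcal X_1,\ x_2\in\mathcal X_2\}.\tag{1}$$

Here $f_1:\mathbb R^n\to\mathbb R$ and $f_2:\mathbb R^m\to\mathbb R$ are convex, $\mathcal X_1$ and $\mathcal X_2$ are polyhedra, $A_1\in\mathbb R^{\ell\times n}$, $A_2\in\mathbb R^{\ell\times m}$ and $b\in\mathbb R^\ell$. For $\beta>0$ and $\alpha\in(0,2)$, the GADMM of Eckstein and Bertsekas [3] is the iteration

$$x_1^{k+1}\in\operatorname*{argmin}_{x_1\in\mathcal X_1}\Big\{f_1(x_1)-x_1^\top A_1^\top\lambda^k+\tfrac\beta2\|A_1x_1+A_2x_2^k-b\|^2\Big\},\tag{2}$$

$$x_2^{k+1}\in\operatorname*{argmin}_{x_2\in\mathcal X_2}\Big\{f_2(x_2)-x_2^\top A_2^\top\lambda^k+\tfrac\beta2\|\alpha A_1x_1^{k+1}-(1-\alpha)(A_2x_2^k-b)+A_2x_2-b\|^2\Big\},\tag{3}$$

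$$\lambda^{k+1}=\lambda^k-\beta\big(\alpha A_1x_1^{k+1}-(1-\alpha)(A_2x_2^k-b)+A_2x_2^{k+1}-b\big).\tag{4}$$

The choice $\alpha=1$ gives the classical ADMM [1, 2].

A multifunction is called *piecewise linear* if its graph is a finite union of polyhedra. The subdifferentials in convex quadratic programming and in the LASSO are of this kind. Han and Yuan [4] obtained a local linear rate for the GADMM on quadratic programs. Yang and Han [5] obtained a global linear rate for the ADMM when $\partial f_1$ and $\partial f_2$ are piecewise linear. Peng and Zhang [6, Theorem 5.1] extended the latter result to all $\alpha\in(0,2)$, as follows. Let $v^k=(x_2^k,\lambda^k)$, let $\Omega^*\neq\emptyset$ consist of the $(x_2,\lambda)$-parts of the KKT points, and put

$$\mathcal T_\alpha=\frac1\alpha\begin{pmatrix}\beta A_2^\top A_2&(1-\alpha)A_2^\top\\(1-\alpha)A_2&\beta^{-1}I_\ell\end{pmatrix}.$$

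If the subdifferentials are piecewise linear and $A_1,A_2$ have full column rank, then for each GADMM sequence there is $\varepsilon>0$ such that

$$\operatorname{dist}^2_{\mathcal T_\alpha}(v^{k+1},\Omega^*)\le\frac1{1+\varepsilon^2}\operatorname{dist}^2_{\mathcal T_\alpha}(v^k,\Omega^*)\tag{5}$$

for all $k\ge1$. The range of $k$ is left implicit in [6], but $k\geq1$ is used in inequality (37) there, and section 6 shows that it is necessary.

The proof in [6] combines contraction estimates, an estimate of a projection residual, and an error bound for polyhedral multifunctions in the tradition of Robinson [7] and Zheng and Ng [8]. The shortest earlier approach known to us is that of Peña, Vera and Zuluaga [9] and van Treek, Peña, Vera and Zuluaga [10]. They pass to the Douglas–Rachford operator, use the fact that it is piecewise affine, and apply Hoffman's lemma [11] on its pieces. This gives a contraction of the distance in the Douglas–Rachford variable, which differs from the distance in (5).

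Can (5) be proved without an error bound theorem? We show that it can. Such a theorem controls all points near the solution set, whereas only the iterates matter. The iterates stay at an angle from the solution set, and in that region compactness suffices (Lemma 4.1). Together with one expansion of a square (Lemma 3.2), this gives (5) directly in the weighted distance. We need no resolvents, no projection residual and no Hoffman constants.

Two ideas in the argument have precedents. Lins [12, Theorem 4.2] used local homogeneity and compactness to show that convergent orbits of piecewise affine nonexpansive maps eventually contract over blocks of steps, and hence converge R-linearly. Rockafellar [13] showed that proximal point iterates approach the solution set along normal directions, and Bauschke, Krishan Lal and Wang [14] extended this to Fejér monotone sequences. Lemma 4.1 joins these two ideas to obtain a contraction at each step. No result of these papers is used.

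Section 2 rewrites the KKT system as the intersection of two sets. Section 3 proves convergence, and sections 4 and 5 prove the local and global rates. Section 5 also recovers the expression for $\varepsilon$ given in [6]. Section 6 contains an example, and section 7 concludes.

## 2. Preliminaries

### 2.1. Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_{\mathcal T_\alpha}^2=v^\top\mathcal T_\alpha v$. Distances carry the subscript of the norm or seminorm that defines them. The normal cone to $\mathcal X$ at $x$ is $N_{\mathcal X}(x)$, which is empty if $x\notin\mathcal X$. Cones need not be convex.

From convex analysis [15] we use the monotonicity of subdifferentials and normal cones, the first-order optimality condition, and two basic facts:

- Affine images of polyhedra are polyhedra.
- If $\mathcal X=\{x:a_j^\top x\le c_j\ \forall j\}$ is a polyhedron and $x\in\mathcal X$, then $N_{\mathcal X}(x)$ is the convex cone generated by the $a_j$ with $a_j^\top x=c_j$.

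**Lemma 2.1.** Let $\Gamma$ be a finite union of polyhedra and let $\bar p\in\Gamma$. Then $\Gamma$ coincides near $\bar p$ with $\bar p+K$ for a closed cone $K$. The cone can be taken from a finite family that depends only on $\Gamma$.

*Proof.* Near $\bar p$ we may discard the polyhedra that do not contain $\bar p$. In the others we may discard the inequalities that are strict at $\bar p$. Each remaining inequality has the form $a^\top(p-\bar p)\le0$. There are only finitely many ways of discarding. ∎

### 2.2. Optimality conditions

Put $F_i=\partial f_i+N_{\mathcal X_i}$. The set $\mathcal U^*$ of KKT points of (1) consists of all $u=(x_1,x_2,\lambda)$ with

$$A_1^\top\lambda\in F_1(x_1),\qquad A_2^\top\lambda\in F_2(x_2),\qquad A_1x_1+A_2x_2=b,$$

and $\Omega^*=\{(x_2,\lambda):(x_1,x_2,\lambda)\in\mathcal U^*\}$. The following assumptions are in force throughout.

**Assumption 1.** $\mathcal U^*\ne\emptyset$.

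**Assumption 2.** $\partial f_1$ and $\partial f_2$ are piecewise linear multifunctions.

The first is a consequence of the standing assumptions of [6]. A *GADMM sequence* is any sequence $u^k=(x_1^k,x_2^k,\lambda^k)$ satisfying (2)–(4). If $A_1$ and $A_2$ have full column rank, the subproblems are strongly convex, so such a sequence exists from every starting point.

Define two subsets of $\mathbb R^\ell\times\mathbb R^\ell$ by

$$\Gamma_1=\{(\beta(b-A_1x_1),\lambda):A_1^\top\lambda\in F_1(x_1)\},\qquad\Gamma_2=\{(\beta A_2x_2,\lambda):A_2^\top\lambda\in F_2(x_2)\}.$$

Their intersection is

$$S:=\Gamma_1\cap\Gamma_2=\{(\beta A_2x_2,\lambda):(x_2,\lambda)\in\Omega^*\}.$$

Since $F_1$ and $F_2$ are monotone, any two points $(y,\lambda)$ and $(y',\lambda')$ of the same set satisfy

$$(y-y')^\top(\lambda-\lambda')\le0\ \text{ on }\Gamma_1,\qquad(y-y')^\top(\lambda-\lambda')\ge0\ \text{ on }\Gamma_2.\tag{6}$$

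**Lemma 2.2.** $\Gamma_1$ and $\Gamma_2$ are finite unions of polyhedra. In particular, they are closed.

*Proof.* The graph of $N_{\mathcal X_i}$ is the union, over the subsets $J$ of the constraints of $\mathcal X_i$, of the polyhedra $\{x\in\mathcal X_i:a_j^\top x=c_j,\ j\in J\}\times\operatorname{cone}\{a_j:j\in J\}$. Hence

$$\{(x,\xi,\nu,\lambda):\xi\in\partial f_i(x),\ \nu\in N_{\mathcal X_i}(x),\ \xi+\nu=A_i^\top\lambda\}$$

is a finite union of polyhedra, and $\Gamma_i$ is an affine image of it. ∎

We equip $\mathbb R^\ell\times\mathbb R^\ell$ with the norm given by

$$\|(y,\lambda)\|_\alpha^2=\|y+\lambda\|^2-2\alpha y^\top\lambda=\big(1-\tfrac\alpha2\big)\|y+\lambda\|^2+\tfrac\alpha2\|y-\lambda\|^2.$$

The definition of $\mathcal T_\alpha$ gives

$$\|(\beta A_2x_2,\lambda)\|_\alpha^2=\alpha\beta\,\|(x_2,\lambda)\|^2_{\mathcal T_\alpha}.\tag{7}$$

## 3. Global convergence of the GADMM

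Given a GADMM sequence, put

$$y^k=\beta A_2x_2^k,\qquad s^k=\beta(A_1x_1^{k+1}+A_2x_2^k-b),$$

$$p^k=(y^k,\lambda^k),\qquad q^k=(y^k-s^k,\lambda^k-s^k).$$

By (7), $\operatorname{dist}_\alpha^2(p^k,S)=\alpha\beta\operatorname{dist}^2_{\mathcal T_\alpha}(v^k,\Omega^*)$, so it is enough to study $\{p^k\}$.

**Lemma 3.1.** For all $k\ge0$,

$$q^k\in\Gamma_1,\qquad p^{k+1}\in\Gamma_2,\qquad y^{k+1}+\lambda^{k+1}=y^k+\lambda^k-\alpha s^k.$$

*Proof.* The optimality conditions of (2) and (3), with (4) substituted in the second, are

$$A_1^\top(\lambda^k-s^k)\in F_1(x_1^{k+1}),\qquad A_2^\top\lambda^{k+1}\in F_2(x_2^{k+1}).\tag{8}$$

Since $y^k-s^k=\beta(b-A_1x_1^{k+1})$, these give the two inclusions. The equation is (4). ∎

The sum $y^k+\lambda^k$ is the familiar Douglas–Rachford variable [3]. The next estimate is equivalent to inequality (35) of [6]. In the present variables it takes a single step.

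**Lemma 3.2.** For all $k\ge0$ and $p^*\in S$,

$$\|p^{k+1}-p^*\|_\alpha^2\le\|p^k-p^*\|_\alpha^2-\tfrac\alpha2\|p^k-q^k\|_\alpha^2.\tag{9}$$

*Proof.* Write $(y,\lambda)=p^k-p^*$, $(y_+,\lambda_+)=p^{k+1}-p^*$ and $s=s^k$. Lemma 3.1 and (6) give $y_+^\top\lambda_+\ge0$ and $(y-s)^\top(\lambda-s)\le0$. By the first of these,

$$\|(y_+,\lambda_+)\|_\alpha^2\le\|y+\lambda-\alpha s\|^2=\|(y,\lambda)\|_\alpha^2-\alpha(2-\alpha)\|s\|^2+2\alpha(y-s)^\top(\lambda-s).$$

By the second, the last term may be dropped. Finally, $\|p^k-q^k\|_\alpha^2=\|(s,s)\|_\alpha^2=2(2-\alpha)\|s\|^2$. ∎

Convergence now follows by the standard argument for Fejér monotone sequences.

**Theorem 3.1.** The sequences $\{p^k\}$ and $\{q^k\}$ converge to a common point $\bar p\in S$, and

$$\|\bar p-p^*\|_\alpha\le\|p^k-p^*\|_\alpha\qquad\text{for all }k\ge0,\ p^*\in S.\tag{10}$$

*Proof.* By (9), $\{p^k\}$ is bounded and $p^k-q^k\to0$. A cluster point $\bar p$ of $\{p^k\}$ therefore lies in both closed sets $\Gamma_1$ and $\Gamma_2$. Again by (9), $\|p^k-p^*\|_\alpha$ is nonincreasing for each $p^*\in S$. Taking $p^*=\bar p$ gives $p^k\to\bar p$, and (10) follows. ∎

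From now on, $\bar v=(\bar x_2,\bar\lambda)$ denotes a point of $\Omega^*$ with $(\beta A_2\bar x_2,\bar\lambda)=\bar p$. If $A_2$ has full column rank, it is the limit of $\{v^k\}$.

## 4. Local linear convergence of the GADMM

The following lemma takes the place of the error bound theorem.

**Lemma 4.1.** There is $\sigma>0$, depending only on problem (1), $\alpha$ and $\beta$, such that every GADMM sequence satisfies

$$\|p^k-q^k\|_\alpha\ge\sigma\|p^k-\bar p\|_\alpha\tag{11}$$

for all sufficiently large $k$.

*Proof.* All lengths are measured in $\|\cdot\|_\alpha$. By Lemmas 2.1 and 2.2, there are closed cones $K_1,K_2$ and a ball centered at $\bar p$ in which $\Gamma_i$ coincides with $\bar p+K_i$ for $i=1,2$. Let

$$D=\{d\in K_2:\ \|d\|_\alpha=1,\ \ \|d-w\|_\alpha\ge1\text{ for every unit vector }w\in K_1\cap K_2\}.$$

This set is compact. It does not meet $K_1$, since otherwise we could take $w=d$. Hence there is $\sigma>0$ with $\|d-d'\|_\alpha\ge\sigma$ for all $d\in D$ and $d'\in K_1$. Only finitely many pairs $(K_1,K_2)$ occur, so one $\sigma$ serves for every $\bar p$.

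Let $k\ge1$ be so large that $p^k$ and $q^k$ lie in the ball. We may assume that $t=\|p^k-\bar p\|_\alpha>0$. Then

$$d=(p^k-\bar p)/t\in K_2,\qquad d'=(q^k-\bar p)/t\in K_1.$$

For every unit vector $w\in K_1\cap K_2$, the point $p^*=\bar p+tw$ lies in the ball and hence in $S$. For this point, (10) reads $t\le t\|d-w\|_\alpha$. Thus $d\in D$, and $\|p^k-q^k\|_\alpha=t\|d-d'\|_\alpha\ge\sigma t$. ∎

**Lemma 4.2.** If (11) holds for some index $k$ and some $\sigma>0$, then for that $k$ and $\varepsilon^2=\alpha\sigma^2/2$ we have both (5) and

$$\|v^{k+1}-\bar v\|_{\mathcal T_\alpha}^2\le\frac1{1+\varepsilon^2}\|v^k-\bar v\|_{\mathcal T_\alpha}^2.\tag{12}$$

*Proof.* By (9), (11) and $\|p^{k+1}-\bar p\|_\alpha\le\|p^k-\bar p\|_\alpha$,

$$\|p^{k+1}-p^*\|_\alpha^2+\varepsilon^2\|p^{k+1}-\bar p\|_\alpha^2\le\|p^k-p^*\|_\alpha^2\qquad\text{for all }p^*\in S.$$

The left side is at least $(1+\varepsilon^2)\operatorname{dist}_\alpha^2(p^{k+1},S)$. In view of (7), taking the infimum over $p^*$ gives (5), and taking $p^*=\bar p$ gives (12). ∎

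The two lemmas yield the local rate.

**Theorem 4.1.** Let Assumptions 1 and 2 hold, and let $\alpha\in(0,2)$ and $\beta>0$. There is $\varepsilon>0$, independent of the starting point, such that every GADMM sequence satisfies (5) and (12) for all sufficiently large $k$.

## 5. Global linear convergence of the GADMM

We now prove the main theorem. It contains the theorem of Peng and Zhang, in which $A_1$ and $A_2$ have full column rank.

**Theorem 5.1.** Let Assumptions 1 and 2 hold, and let $\alpha\in(0,2)$ and $\beta>0$. For every GADMM sequence there is $\varepsilon>0$ such that

$$\operatorname{dist}^2_{\mathcal T_\alpha}(v^{k+1},\Omega^*)\le\frac1{1+\varepsilon^2}\operatorname{dist}^2_{\mathcal T_\alpha}(v^k,\Omega^*)\qquad\text{for all }k\ge1.$$

Inequality (12) also holds for all $k\ge1$, with the same $\varepsilon$.

*Proof.* If $k\ge1$ and $p^k=q^k$, then $p^k\in S$ by Lemma 3.1, and (10) with $p^*=p^k$ gives $p^k=\bar p$. So the right side of (11) vanishes whenever the left side does. Lemma 4.1 leaves out only finitely many indices. After decreasing $\sigma>0$, inequality (11) therefore holds for all $k\ge1$. Now apply Lemma 4.2. ∎

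This completes the proof of the main result. The rest of the section compares constants and is not needed for it.

In [6], $\varepsilon$ is expressed through a number $\eta$ that is chosen after the sequence and is only asserted to exist. It is required to satisfy

$$\operatorname{dist}(u^{k+1},\mathcal U^*)\le\eta\operatorname{dist}(0,e(u^{k+1})).\tag{13}$$

Here $e(u)$ is the set of all vectors

$$\big(x_1-P_{\mathcal X_1}(x_1-\xi_1+A_1^\top\lambda),\ \ x_2-P_{\mathcal X_2}(x_2-\xi_2+A_2^\top\lambda),\ \ A_1x_1+A_2x_2-b\big)$$

with $\xi_i\in\partial f_i(x_i)$, and $P$ denotes Euclidean projection. Theorem 5.1 needs no such number. When one is supplied, Lemma 3.2 also gives the corresponding formula.

**Proposition 5.1.** If $k\ge1$ and $\eta>0$ satisfy (13), then (5) holds for this $k$ with

$$\varepsilon=\frac{\varrho\sqrt{(2-\alpha)/\alpha}}{\eta\sqrt{\lambda_{\max}(\mathcal T_\alpha)}},\qquad\varrho=\sqrt{\frac{\alpha\beta}{1+\beta^2\|A_1\|^2}}.$$

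*Proof.* Put $s=s^k$ and $(g,h)=p^{k+1}-p^k$. Lemma 3.1 and (6) give $g+h=-\alpha s$ and $g^\top h\ge0$, so $\|g-h\|\le\alpha\|s\|$. The vectors $s+g$ and $s+h$ equal $(1-\frac\alpha2)s\pm\frac12(g-h)$, so both have norm at most $\|s\|$.

Take the subgradients $\xi_i$ provided by (8). Since projections are nonexpansive, the three blocks of the resulting element of $e(u^{k+1})$ have norms at most $\|A_1\|\|s+h\|$, $0$ and $\|s+g\|/\beta$. Hence $\operatorname{dist}^2(0,e(u^{k+1}))\le\alpha\|s\|^2/(\beta\varrho^2)$. With (13) this gives

$$\varepsilon^2\operatorname{dist}^2_{\mathcal T_\alpha}(v^{k+1},\Omega^*)\le\varepsilon^2\lambda_{\max}(\mathcal T_\alpha)\,\eta^2\operatorname{dist}^2(0,e(u^{k+1}))\le\frac{2-\alpha}\beta\|s\|^2.$$

By (7) and (9), the right side is at most $\operatorname{dist}^2_{\mathcal T_\alpha}(v^k,\Omega^*)-\operatorname{dist}^2_{\mathcal T_\alpha}(v^{k+1},\Omega^*)$. ∎

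**Remark 5.1.** The formula printed in [6] has $\lambda_{\max}(\mathcal T_\alpha)$ in place of its square root. If $\lambda_{\max}(\mathcal T_\alpha)\ge1$, the printed value is at most ours and is therefore covered. Otherwise the last step of (63) in [6] requires the square root. In that case the printed formula equals ours when it is evaluated at the larger constant $\eta/\sqrt{\lambda_{\max}(\mathcal T_\alpha)}$, which also satisfies (13).

## 6. An example

The restriction $k\ge1$ in Theorem 5.1 cannot be removed. Take $n=m=\ell=1$, $f_1=f_2=0$, $\mathcal X_1=\{0\}$, $\mathcal X_2=\mathbb R$, $A_1=A_2=\beta=1$ and $b=0$. Then $\Omega^*=\{(0,0)\}$. Starting from $v^0=(0,1)$, the scheme gives $v^1=(1,0)$ for every $\alpha\in(0,2)$. Both points have squared $\mathcal T_\alpha$-distance $1/\alpha$ from $\Omega^*$, so (5) fails at $k=0$.

The reason is that $p^0\notin\Gamma_2$. Whenever $A_2^\top\lambda^0\in F_2(x_2^0)$, the proof of Theorem 5.1 covers $k=0$ as well.

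## 7. Conclusions

For problem (1) with piecewise linear subdifferentials and a KKT point, the global linear rate of the GADMM follows from the Fejér inequality (9) and one compactness argument at the limit point. The same proof shows that the iterates converge Q-linearly in $\|\cdot\|_{\mathcal T_\alpha}$, which is a norm when $A_2$ has full column rank. The asymptotic factor is independent of the starting point. The global factor may depend on the sequence, as in the statement of [6]. For global factors that are uniform over bounded sets of starting points, or for estimates through Hoffman constants, the error bound approach of [6, 9, 10] remains the appropriate tool.
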